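\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\Xcal}{{\cal X}}
\newcommand{\Ycal}{{\cal Y}}
\newcommand{\Zcal}{{\cal Z}}
\newcommand{\Acal}{{\cal A}}
\newcommand{\Ccal}{{\cal C}}
\newcommand{\Rcal}{{\cal R}}
\newcommand{\Wcal}{{\cal W}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Proof}{\noindent{\bf {\em Proof}:} }
\newcommand{\EndProof}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Alphabet Sizes of Auxiliary Variables\\ in Layered and Decomposable Factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

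\begin{document}
\maketitle

\begin{abstract}
We determine when the alphabets of auxiliary random variables can be bounded, at the cost of a prescribed error, by a computable function of that error and the given alphabets. The answer covers any number of auxiliary variables whose graph of dependences is layered (transitive) or decomposable. It concerns expected distortions, and conditional mutual informations in which one of the two sides is free of auxiliary variables. Such a bound exists if and only if every two arrows of the graph meet or are joined by a third. When the condition fails, no algorithm minimizes a sum of two mutual informations and a distortion, even to within an absolute constant. As an application, the Wagner-Anantharam outer bound is shown to be computable to any accuracy. The main steps are planting each auxiliary variable in a list, secret sharing of quantized posteriors, and a reduction from entangled games.
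\end{abstract}

\section{Introduction}
\label{sec:intro}

Single-letter descriptions of rate regions are sought in Shannon theory largely because one hopes to evaluate them. Such a description is a union over joint distributions that factor in a specified way. It involves auxiliary variables $\{Z_i\}$ whose alphabets $\{\Zcal_i\}$ are not given, and until these are bounded, evaluation is a search with no stopping rule. Carath\'eodory's theorem supplies a bound in the Wyner-Ahlswede-K\"orner and Wyner-Ziv problems \cite{Wyner,AhlKor,WZ}. Jana \cite{Jana} obtained $|\Zcal_i|\le|\Xcal_i|$ at the extreme points of the canonical inner bound, for any number of sources $X_i$. His argument handles one auxiliary variable at a time, and rests on the product form $\prod_i q_i(z_i|x_i)$ of the test channels. In this paper we ask which other factorizations admit alphabet bounds. Since computation is the purpose, we allow an error $\epsilon$, and require the bound to be a computable function of $\epsilon$ and the given alphabets.

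Beyond the product form, bounds have mostly been found one problem at a time. Gohari and Anantharam \cite{GA} treated Marton's region by a perturbation method. Hirche and Winter \cite{HW} gave approximate bounds for the information bottleneck. Rosset, Gisin and Wolfe \cite{RGW} bounded the hidden alphabets of a general network when only the distribution of the observed variables must be kept; this does not control entropies conditioned on hidden variables. For the Wagner-Anantharam outer bound in multiterminal source coding, the authors left alphabet sizes, and hence computability, open \cite{WA}. In the negative direction, Li \cite{Li1,Li2} and Yashfe \cite{Yashfe} proved that exact feasibility of various entropy constraints is undecidable. The construction in \cite{Li1} forms a torus from two independent pairs of variables, a configuration that also appears below. More recently, the theorem ${\rm MIP}^*={\rm RE}$ \cite{MIP} has been used to show that operational network capacities are uncomputable; see \cite{Wyd} and the work surveyed there. These results do not say which single-letter factorizations can be evaluated approximately.

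We answer this question for two families of factorizations, and for terms in which auxiliary variables do not occur on both sides of a mutual information. In the {\em layered} family, an auxiliary variable that depends on another may also depend on the latter's auxiliary parents, as in superposition coding. The {\em decomposable} family contains Markov chains and Markov trees. Both families turn out to have the same single obstruction, namely two arrows between auxiliary variables that neither meet nor are joined by an arrow. In its absence, we construct new auxiliary variables of bounded size that obey the factorization exactly, and of which every subset reveals nearly what it did before. The construction combines random lists, as in soft covering \cite{Cuff}, with additive secret sharing, in the spirit of non-interactive secure computation \cite{FKN,NIMPC}. It yields the computability of the Wagner-Anantharam bound. In the presence of the obstruction, the two arrows carry conditional expectation operators on the two factors of a tensor product, and we turn these into measurements for an entangled game. The bilinear form used for this purpose is akin to those of rank-one quantum games \cite{CJPP}. We leave open the classification of graphs outside the two families.

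\section{Factorized Descriptions}
\label{sec:desc}

Alphabets are finite, logarithms are natural, and $\|\cdot\|$ denotes the $\ell_1$ norm. We write $[k]=\{1,...,k\}$ and $Z_B=(Z_i)_{i\in B}$.

\begin{definition}
\label{def:desc}
A {\em description} is a directed acyclic graph with the following data:
\begin{enumerate}
\item its nodes are {\em visible} variables $X_1,...,X_m$, whose alphabets are given, and {\em auxiliary} variables $Z_1,...,Z_k$, whose alphabets may be chosen freely;
\item some visible nodes, all of whose parents are visible, carry a {\em prescribed} conditional distribution given their parents.
\end{enumerate}
A joint distribution is {\em admissible} if it is a product of conditional distributions, one for each node given its parents, in which the prescribed ones are used. Its {\em profile} consists of the distribution $P_X$ of $X=(X_1,...,X_m)$ and the entropies
\be
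\label{eq:profile}
H(X_a|Z_B),\qquad a\subseteq[m],\quad B\subseteq[k].
\ee
Two profiles are {\em within $\epsilon$} if $\|P_X-P'_X\|\le\epsilon$ and corresponding entropies differ by at most $\epsilon$.
\end{definition}

Prescribed nodes represent sources and channels. The other visible nodes represent channel inputs and reconstructions. Every expected distortion, and every term $I(X_a;X_b,Z_B|X_c,Z_C)$, is a linear function of the profile.

The {\em auxiliary graph} $G$ is the subgraph induced on the auxiliary nodes, which we identify with $[k]$. Denote by $\pa(i)$ the set of parents of $i$ in $G$. Arrows with a visible end will be subject to no further restriction. In the canonical inner bound of \cite{Jana}, $G$ has no arrows.

\begin{definition}
\label{def:bound}
A function $N(n,\epsilon)$, defined for $n\ge2$ and rational $0<\epsilon<1$, is an {\em alphabet bound} for $G$ if the following holds. In every description with auxiliary graph $G$ and joint visible alphabet of size $|\Xcal|\le n$, each admissible profile is within $\epsilon$ of an admissible profile with $|\Zcal_i|\le N(n,\epsilon)$ for all $i$.
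\end{definition}

Call $G$ {\em layered} if $i\to j$ and $j\to l$ imply $i\to l$. Call it {\em decomposable} if any two parents of a node are joined by an arrow. Two arrows are {\em detached} if their four ends are distinct, and no arrow, in either direction, joins an end of one to an end of the other.

\begin{theorem}
\label{th:main}
There is an absolute rational constant $\epsilon_0>0$ such that the following holds for every layered or decomposable graph $G$.
\begin{enumerate}
\item[(a)] If no two arrows of $G$ are detached, then $G$ has a computable alphabet bound, at most a tower of exponentials of height $O(k)$ in $n/\epsilon$. Hence, given a description with auxiliary graph $G$ and rational prescribed distributions, one can compute its set of admissible profiles to any accuracy in Hausdorff distance.
\item[(b)] If two arrows of $G$ are detached, then there are sets $B,B'\subseteq[k]$ for which no algorithm finds the infimum of
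\be
\label{eq:Phi}
\Phi=I(X_1,X_2;Z_B)+I(X_1,X_2;Z_{B'})+\E\, d(X)
\ee
over admissible distributions to within $\epsilon_0$. The input is a description with auxiliary graph $G$ and rational prescribed distributions, and a rational function $d:\Xcal\to[0,1]$. Moreover, $G$ has no alphabet bound for which $n\mapsto N(n,\epsilon_0/10)$ is computable.
\end{enumerate}
\end{theorem}

\begin{remark}
The chain $Z_1\to\cdots\to Z_k$ has a computable alphabet bound exactly when $k\le4$. Any number of auxiliary variables that depend on one common auxiliary variable fall under (a). The smallest case of (b) is
$$p(x_1,x_2)\,q(z_1)\,q(z_2|z_1,x_1)\,q(z_3)\,q(z_4|z_3,x_2),$$
with two reconstructions, formed from $(Z_1,Z_3)$ and $(Z_2,Z_4)$, entering one distortion measure. This is the two-encoder canonical form, with the private randomness of each encoder made into an auxiliary variable.
\end{remark}

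\begin{remark}
Part (a) gives approximate bounds, and makes no claim about terms such as $I(Z_1;Z_2)$. Part (b) concerns the class of all descriptions on $G$; a particular description in that class may well have small alphabets.
\end{remark}

The difficulty in (a) is that the two usual ways of shrinking an alphabet both fail. Merging letters of a variable breaks the Markov conditions in which it is conditioned upon. Keeping a sample of its letters may let other variables identify it, and so reveal too much. In Sec.~\ref{sec:post} we remove the visible nodes from the factorization by a change of measure. In Sec.~\ref{sec:lists} we show that sampling works when the samples are encrypted. Part (b) is proved in Sec.~\ref{sec:detached}, and Sec.~\ref{sec:WA} treats the Wagner-Anantharam bound.

\section{Reduction to Posterior Distributions}
\label{sec:post}

\subsection{Basic Estimates}

For a pair $(X,V)$, denote by $\pi_V$ the random probability vector $P(X=\cdot\,|V)$. For two random probability vectors, let $\Delta(\pi,\pi')$ be the least value of $\E\|\pi-\pi'\|$ over couplings of their distributions.

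\begin{lemma}
\label{le:basic}
Suppose $|\Xcal|\le n$.
\begin{enumerate}
\item[(i)] If two distributions of $(X,V)$ satisfy $\|P-P'\|\le\eta$, then $\Delta(\pi_V,\pi'_V)\le3\eta$, and the two values of $H(X|V)$ differ by $O(n\sqrt\eta)$.
\item[(ii)] If $A$ is a function of $V$, then $\E\|\pi_V-\pi_A\|\le\sqrt{2I(X;V|A)}$.
\item[(iii)] For $\delta>0$, some function $A$ of $V$ with at most $(\lceil n/\delta\rceil+1)^n$ values has $I(X;V|A)\le\delta$.
\end{enumerate}
\end{lemma}

\Proof For (i), couple the two versions of $V$ maximally. Disagreement contributes at most $\eta$, and agreement contributes $\sum_v\min\{P(v),P'(v)\}\|\pi_v-\pi'_v\|\le2\eta$. The claim on entropies follows because entropy is H\"older continuous with exponent $1/2$ and constant $O(n)$. Part (ii) follows from the inequalities of Pinsker and Jensen. For (iii), let $r=\lceil n/\delta\rceil$ and $A=(\lceil r\pi_V(x)\rceil)_{x\in\Xcal}$. Normalizing $A$ gives a probability vector $\tilde\pi$ with $\pi_V\le(1+n/r)\tilde\pi$. Hence $I(X;V|A)\le\E D(\pi_V\|\tilde\pi)\le n/r$. \EndProof

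\subsection{Change of Measure}

A distribution $Q$ of $Z=(Z_1,...,Z_k)$ is {\em $G$-Markov} if $Q(z)=\prod_iQ(z_i|z_{\pa(i)})$.

\begin{definition}
\label{def:comp}
The graph $G$ is {\em compressible with bound} $N_0(n,\eta)$ if the following holds. For every pair $(X,Z)$ with $|\Xcal|\le n$ and $G$-Markov $Z$, there is a pair $(X',Z')$, with $X'$ on $\Xcal$ and $G$-Markov $Z'$, such that $|\Zcal'_i|\le N_0(n,\eta)$ for all $i$, and
\be
\label{eq:comp}
\Delta(\pi_{Z_B},\pi_{Z'_B})\le\eta\qquad\mbox{for all }B\subseteq[k].
\ee
\end{definition}

No condition is placed here on how $X$ depends on $Z$. On the other hand, the $Z$-marginal of an admissible distribution need not be $G$-Markov, because visible nodes create dependence. The next lemma uses the fact that this dependence has bounded density.

\begin{lemma}
\label{le:change}
If $G$ is compressible with bound $N_0$, then $N_0(n+1,(\epsilon/n^{bk})^8)$ is an alphabet bound for $G$, where $b$ is an absolute integer constant.
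\end{lemma}

\Proof Discard visible variables with only one letter, so that $m\le\log_2n$. Put $\eta=(\epsilon/n^{bk})^8$. All implied constants in this proof are at most $n^{O(k)}$, uniformly for large $b$.

Let $P$ be admissible, and let $q_i$ be the factor belonging to $Z_i$. Averaging $q_i$ over a uniformly chosen $x\in\Xcal$ gives a conditional distribution $\bar q_i(z_i|z_{\pa(i)})\ge q_i/n$. The product $Q=\prod_i\bar q_i$ is $G$-Markov. Summing out the visible factors in reverse topological order shows that $P(z)\le\kappa Q(z)$, where $\kappa=n^k$. We may therefore extend $Q$ by a variable $X^*$ on $\Xcal\cup\{*\}$, setting
$$Q(x,z)=P(x,z)/\kappa,\qquad x\in\Xcal.$$
Thus $P$ is $Q$ conditioned on $X^*\ne*$. Apply Definition \ref{def:comp} to $(X^*,Z)$ to obtain $Q'$. Let $P'$ be $Q'$ conditioned on $X^*\ne*$, and let $1/\kappa'$ be the probability of this event. By (\ref{eq:comp}) with $B=\emptyset$, both $|\kappa'-\kappa|$ and $\|P'_X-P_X\|$ are $O(\eta)$.

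With $f(t)=-t\log t$, define
$$h(a,B)=-\E_P\log\frac{P(X_a,Z_B)}{Q(Z_B)}=\E_Q\sum_{x_a}f\big(\kappa\,\pi_{Z_B}(x_a)\big).$$
Here $\pi_{Z_B}(x_a)$ is the posterior probability, under $Q$, that $X^*$ lies in $\Xcal$ and has components $x_a$. Define $h'$ from $(P',Q',\kappa')$ in the same way. By (\ref{eq:comp}) and H\"older continuity of $f$,
\be
\label{eq:hh}
|h(a,B)-h'(a,B)|=O(\eta^{1/2}).
\ee
Since $H_P(X_a|Z_B)=h(a,B)-h(\emptyset,B)$, the profiles of $P$ and $P'$ are within $O(\eta^{1/2})$.

It remains to make $P'$ admissible. List all nodes in topological order as $W_1,W_2,...$, write $W_j^-$ for the tuple of all parents of $W_j$, and consider
\be
\label{eq:defect}
\sum_jI(W_j;W_1,...,W_{j-1}|W_j^-)=\sum_jH(W_j|W_j^-)-H(X,Z).
\ee
Substitute $H_P(X_a,Z_B)=h(a,B)-\E_P\log Q(Z_B)$ on the right. The logarithmic terms cancel within the summand of each visible node. The remaining ones add up to $\E_P\log[Q(Z)/\prod_iQ(Z_i|Z_{\pa(i)})]=0$. So (\ref{eq:defect}) is a fixed linear combination of the $h(a,B)$. As $Q'$ is also $G$-Markov, its value under $P'$ is the same combination of the $h'(a,B)$. It vanishes under $P$, and hence is $O(\eta^{1/2})$ under $P'$ by (\ref{eq:hh}).

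Let $q''_j$ be the prescribed distribution if $W_j$ has one, and $P'(w_j|w_j^-)$ otherwise. Then $P''=\prod_jq''_j$ is admissible, and replacing one factor at a time gives
$$\|P'-P''\|\le\sum_j\E_{P'}\big\|P'(\cdot|W_1,...,W_{j-1})-q''_j(\cdot|W_j^-)\big\|=O(\eta^{1/4}).$$
The last step uses Pinsker's inequality on (\ref{eq:defect}). For prescribed nodes it also uses the bound $\E_{P'}\|P'(\cdot|W_j^-)-q''_j(\cdot|W_j^-)\|\le2\|P'_X-P_X\|$. By Lemma \ref{le:basic}(i), the profiles of $P''$ and $P$ are within $O(\eta^{1/8})$, which is at most $\epsilon$ if $b$ is large enough. \EndProof

\section{Lists and Shares}
\label{sec:lists}

\subsection{A Sufficient Condition}

Throughout this section, fix $(X,Z)$ as in Definition \ref{def:comp}, denote the distribution of $Z$ by $Q$, and fix $0<\delta<1$. Put $c=(\lceil n/\delta\rceil+1)^n$, so that $c\ge n$. By Lemma \ref{le:basic}(iii), there are maps $a_B:\prod_{i\in B}\Zcal_i\to\mathbb{Z}_c$ such that
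$$A_B=a_B(Z_B)\quad\mbox{satisfies}\quad I(X;Z_B|A_B)\le\delta.$$
Our aim is that $Z'_B$ should disclose $A_B$ and little else about $X$. We temporarily allow a public random variable $R$.

\begin{lemma}
\label{le:crit}
Suppose $(R,Z')$ is jointly distributed with $(X,Z)$, and for every $B\subseteq[k]$:
\begin{enumerate}
\item[(C1)] $A_B$ is a function of $Z'_B$;
\item[(C2)] $I(X;Z'_B,R)\le I(X;Z_B)+\delta$;
\item[(C3)] $I(A_B;R)\le\delta$;
\item[(C4)] the distribution of $(R,Z')$ is within $\ell_1$ distance $2\delta$ of a distribution $Q'$ under which $Z'$ is $G$-Markov given $R$.
\end{enumerate}
Then (\ref{eq:comp}) can be met, with $\eta=O(2^k\sqrt\delta)$, by $G$-Markov variables on the alphabets of $Z'$.
\end{lemma}

\Proof By (C1) and (C2), $I(X;Z'_B,R|A_B)=I(X;Z'_B,R)-I(X;A_B)\le2\delta$. For a value $r$ of $R$, consider
$$\E\big[\,\|\pi_{Z'_B,R}-\pi_{A_B}\|\;\big|\,R=r\big],\qquad\|P_{A_B|r}-P_{A_B}\|,\qquad\|P_{Z'|r}-Q'_{Z'|r}\|.$$
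Their averages over $r$ are at most $2\sqrt\delta$, $\sqrt{2\delta}$ and $4\delta$, by Lemma \ref{le:basic}(ii), (C3) and (C4), respectively. Choose $r$ for which all of them, for all $B$, are $O(2^k\sqrt\delta)$, and condition on $R=r$. The first two estimates, together with $\E\|\pi_{Z_B}-\pi_{A_B}\|\le\sqrt{2\delta}$, give (\ref{eq:comp}). Finally, replace the distribution of $Z'$ by $Q'_{Z'|r}$, keeping the conditional distribution of $X$ given $Z'$, and apply Lemma \ref{le:basic}(i). \EndProof

We need two devices. The first is a {\em list} $K_i=(K_i(1),...,K_i(L_i))$ for node $i$. It is formed by placing $Z_i$ at a uniformly random position $J_i$, and filling the other positions with independent draws from $Q(\cdot|Z_{\pa(i)})$. Each list uses its own fresh randomness. If every node has a list, then the lists and positions can also be generated {\em forward}: in topological order, draw all entries of $K_i$ independently from $Q(\cdot|Z_{\pa(i)})$, draw an independent uniform $J_i$, and set $Z_i=K_i(J_i)$.

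\begin{lemma}
\label{le:plant}
Suppose that $O$ determines $Z_{\pa(i)}$, and that the distribution of $Z_i$ given $O$ is $Q(\cdot|Z_{\pa(i)})$. Suppose also that the fresh randomness of $K_i$ is independent of $(Y,O,Z_i)$. Then $I(Y;K_i|O)\le|\Ycal|/L_i$.
\end{lemma}

\Proof Condition on a value of $O$. The entries of $K_i$ are then independent and identically distributed. Given also $Y=y$, the list has density $L_i^{-1}\sum_jr_y(K_i(j))$ with respect to that product distribution, where $r_y(z_i)=P(y|z_i)/P(y)$. The function $r_y$ has mean one and second moment at most $1/P(y)$. So the density has variance at most $1/(L_iP(y))$, and this bounds the corresponding relative entropy. Now average over $y$. \EndProof

The chain rule gives the following consequence.

\begin{corollary}
\label{cor:plant}
Let $\Lambda$ and $B$ be disjoint, with $\pa(i)\subseteq B$ for $i\in\Lambda$, and suppose that $Q(z_\Lambda|z_B)=\prod_{i\in\Lambda}Q(z_i|z_{\pa(i)})$. Then every function $Y$ of $(X,Z)$ satisfies
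$$I(Y;K_\Lambda|Z_B)\le\sum_{i\in\Lambda}|\Ycal|/L_i.$$
\end{corollary}

The second device is additive secret sharing. To {\em share} an element of a finite abelian group among a nonempty set of holders is to give each holder a group element, uniformly at random subject to the sum being the given element. Different sharings use independent randomness. A proper subset of the shares of one secret is uniform, whatever the secret. Hence the conditional distribution of any collection of shares, given everything constructed before the sharing, depends only on the secrets of which it contains {\em all} shares.

\subsection{Decomposable Graphs}

\begin{lemma}
\label{le:split}
If $G$ is decomposable and has no detached arrows, then (C1)--(C4) can be met with $\log|\Zcal'_i|=O(k(L+1)^{k+1}\log c)$, where $L=\lceil kc/\delta\rceil$.
\end{lemma}

\Proof In the underlying undirected graph, every cycle of length four or more has a chord, because the two neighbors of its topologically last node are adjacent. A graph with no induced four-cycle, five-cycle or pair of disjoint edges splits into a clique $C$ and an independent set $I$ \cite{FH}. Orient its edges along an order that puts $C$ first. The result is again decomposable. Two decomposable orientations of one graph have the same Markov distributions \cite{VP}. So we may assume that $\pa(i)\subseteq C$ for $i\in I$, and that being $G$-Markov means
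\be
\label{eq:split}
Q(z)=Q(z_C)\prod_{i\in I}Q(z_i|z_{\pa(i)}).
\ee

Give each $i\in I$ a list of length $L$. The holders are the nodes $i\in C$, with values $Z_i$, and the entries $(i,j)\in I\times[L]$, with values $K_i(j)$. A {\em cell} is a nonempty set of holders belonging to distinct nodes. If these nodes form the set $D$, the {\em label} of the cell is $a_D$ evaluated at the values of its holders. Share each label among the holders of its cell. The {\em token} $\tau(\cdot)$ of a holder is the tuple of its shares.

For $i\in I$, form the table $T_i=(\tau(i,j))_{j\in[L]}$. Share $T_i$ among the nodes of $\pa(i)$ if that set is nonempty, and let $R$ consist of the remaining tables. For $i\in C$, let $Z'_i$ consist of $\tau(i)$ and its shares of tables. For $i\in I$, let $Z'_i=(J_i,\tau(i,J_i))$. The alphabets have the stated size.

The variable $Z'_B$ contains all shares of the cell formed by $B\cap C$ and the entries $(i,J_i)$, $i\in B\cap I$. Its label is $A_B$, so (C1) holds. By (\ref{eq:split}), the positions $J_I$ are uniform and independent of $(Z_C,K_I)$, hence of $(Z'_C,R)$. For $i\in I$, $Z'_i$ is a function of $(J_i,Z'_{\pa(i)},R)$. So $Z'$ has the form (\ref{eq:split}) given $R$, and (C4) holds exactly.

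Fix $B$, and let $\Lambda=\{i\in I:\pa(i)\subseteq B\}$. The pair $(Z'_B,R)$ determines $T_i$ for $i\in\Lambda$, and misses a share of every other table. The tokens available to it are thus those of $B\cap C$, of all entries of nodes in $\Lambda$, and of the entries $(i,J_i)$ with $i\in B\cap I$. The labels of cells made of these holders are functions of $(Z_B,J_{B\cap I},K_\Lambda)$. Further, $J_{B\cap I}$ and $K_{\Lambda\cap B}$ are produced from $Z_B$ by randomness independent of $(X,Z,K_{\Lambda\setminus B})$. Therefore
$$I(X;Z'_B,R)\le I(X;Z_B)+I(X;K_{\Lambda\setminus B}|Z_B)\le I(X;Z_B)+kn/L$$
by Corollary \ref{cor:plant}, which gives (C2). The same reasoning, applied to $R$ alone and with $A_B$ in place of $X$, gives $I(A_B;R)\le kc/L$, and hence (C3). \EndProof

\subsection{Layered Graphs}
\label{sec:layered}

In the last construction, the clique could hold arbitrarily correlated shares. A layered graph may have no such clique, and the shares must instead be produced in stages. The stages come from the following standard property of interval orders \cite{Fishburn}.

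\begin{lemma}
\label{le:order}
If $G$ is layered and has no detached arrows, its nodes can be numbered so that $\pa(i)=\{1,...,d_i\}$, with $0\le d_i<i$, for all $i$.
\end{lemma}

\Proof Suppose $u\in\pa(v)\setminus\pa(v')$ and $u'\in\pa(v')\setminus\pa(v)$. By transitivity, any coincidence or arrow between $\{u,v\}$ and $\{u',v'\}$ would give $u\to v'$ or $u'\to v$. So $u\to v$ and $u'\to v'$ would be detached. Hence the parent sets form a chain under inclusion, and can all be made initial segments. Finally, $d_i<i$ because $i\notin\pa(i)$. \EndProof

Adopt this numbering. We construct $(R,Z')$ in three steps.

\medskip\noindent{\em Lists.} Give every node a list. The lengths are defined in the order $i=k,...,1$ by
\be
\label{eq:Li}
L_i=\left\lceil\frac{kn}{\delta}\,c^{\,2^k\prod_{l>i}L_l}\right\rceil.
\ee

\noindent{\em Labels.} The {\em depth} of a nonempty set $D\subseteq[k]$ is $d(D)=\max_{i\in D}d_i$. Write $D^-=\{i\in D:i\le d(D)\}$ and $D^+=D\setminus D^-$. A node of $D$ with $d_i=d(D)$ lies in $D^+$. A {\em cell}, of depth $d(D)$, consists of $D$ and a position $j_i\in[L_i]$ for each $i\in D^+$. Its {\em label} is $a_D$ evaluated at $Z_i$ for $i\in D^-$, and at $K_i(j_i)$ for $i\in D^+$. Share the label among the {\em nodes} $i\in D^-$ and the {\em entries} $(i,j_i)$, $i\in D^+$.

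Let $V_i$ consist of $J_i$ and the shares held by node $i$. Let the token $\tau(i,j)$ consist of the shares held by entry $(i,j)$. Define
$$\Sigma_t=\big(\tau(i,j):d_i\le t,\ j\in[L_i]\big),\qquad0\le t<k,$$
and let $\Sigma_{-1}$ be constant.

\medskip\noindent{\em Seeds.} Let $s$ be the size of the alphabet of $\Sigma_{k-1}$, and let $M=\lceil ks/\delta\rceil$. For each $t$ and each value of $(\Sigma_{t-1},V_{[t]})$, partition $\mathbb{Z}_M$ into blocks indexed by the letters $\sigma$ of $\Sigma_t$, of sizes at least
\be
\label{eq:block}
(M-s)\,P(\Sigma_t=\sigma\,|\,\Sigma_{t-1},V_{[t]}).
\ee
This is possible because the ceilings of these numbers sum to at most $M$. For conditioning values of probability zero, use any partition. With fresh randomness, choose a {\em seed} $\rho_t$ uniformly in the block of the actual $\Sigma_t$. Then
\be
\label{eq:ft}
\Sigma_t=f_t(\Sigma_{t-1},V_{[t]},\rho_t)
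\ee
for a fixed, everywhere defined map $f_t$. For $1\le t<k$, share $\rho_t$ among nodes $1,...,t$, and let $S_i$ be the tuple of seed shares of node $i$. Finally, set
\be
\label{eq:Z'}
R=\rho_0,\qquad Z'_i=\big(V_i,S_i,\tau(i,J_i)\big).
\ee

\begin{lemma}
\label{le:markov}
The variables (\ref{eq:Z'}) satisfy (C1), (C3) and (C4).
\end{lemma}

\Proof The cell $(B,(J_i)_{i\in B^+})$ has label $A_B$, and $Z'_B$ contains all its shares. This gives (C1). The seed $R$ is produced from $\Sigma_0$, which contains all shares only of cells of depth zero. Their labels are functions of the lists of the parentless nodes. So Corollary \ref{cor:plant}, with no conditioning, gives $I(A_B;R)\le\sum_ic/L_i\le\delta$, which is (C3).

For (C4), reveal the variables in the order
$$\rho_0,\ V_1,\ \rho_1,\ V_2,\ ...,\ \rho_{k-1},\ V_k.$$
We claim that $V_{t+1}$ is uniform given its predecessors. Since $\rho_0,...,\rho_t$ are produced from $(\Sigma_t,V_{[t]})$ by fresh randomness, it suffices to condition on this pair. Consider the shares contained in $(\Sigma_t,V_{[t+1]})$. A cell of depth greater than $t$ misses the share of an entry of a node with $d_i>t$. So the shares present from such cells are uniform and independent of the lists, the positions and the other cells. They include all shares held by node $t+1$. A cell of depth at most $t$ has a label determined by $J_{[t]}$ and the lists $K_i$ with $d_i\le t$. In the forward generation, these are produced without $J_{t+1}$, and so are independent of it. This proves the claim.

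By (\ref{eq:ft}), the predecessors of $\rho_t$ determine $(\Sigma_{t-1},V_{[t]})$, and they are produced from that pair by fresh randomness. Given these predecessors, $\Sigma_t$ therefore has the conditional distribution in (\ref{eq:block}). So each value of $\rho_t$ has conditional probability at most $1/(M-s)$.

Sharing a uniform seed gives independent uniform shares. It follows that $(R,V_{[k]},S_{[k]})$ has density at most $(1-s/M)^{-k}\le(1-\delta)^{-1}$ with respect to the uniform distribution, and hence is within $2\delta$ of it. By (\ref{eq:ft}), $Z'_i$ is a fixed function of $R$, of $(V_i,S_i)$, and of $(V_l,S_l)_{l\le d_i}$. The last tuple is part of $Z'_{\pa(i)}$. Under the uniform distribution the pairs $(V_i,S_i)$ are independent given $R$, and so $Z'$ is then $G$-Markov given $R$. \EndProof

\begin{lemma}
\label{le:hide}
The variables (\ref{eq:Z'}) satisfy (C2).
\end{lemma}

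The proof removes the lists from view one at a time, and is the reason for the rapid growth in (\ref{eq:Li}). It appears in Appendix \ref{sec:ProofHide}.

\medskip\noindent{\bf {\em Proof of Theorem \ref{th:main}(a)}:} By Lemmas \ref{le:split}, \ref{le:markov} and \ref{le:hide}, the hypotheses of Lemma \ref{le:crit} can be met in both families. Taking $\delta$ to be a small constant multiple of $4^{-k}\eta^2$ shows that $G$ is compressible. The alphabet sizes are explicit functions of $(k,n,\delta)$, obtained by $O(k)$ successive exponentiations. Lemma \ref{le:change} now gives the alphabet bound. Once the alphabets are bounded, the free conditional distributions range over a product of simplices. Evaluating the profile on a sufficiently fine grid, whose mesh is given by Lemma \ref{le:basic}(i), yields the algorithm. \EndProof

\section{Detached Arrows}
\label{sec:detached}

\subsection{Descriptions from Games}

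A {\em game} consists of a rational distribution $\mu$ on a finite set of question pairs $(\alpha,\beta)$, a finite answer set $\Acal$, and winning sets $\Wcal_{\alpha\beta}\subseteq\Acal^2$. A {\em strategy} consists of a unit vector $\psi$ in a tensor product of two finite-dimensional Hilbert spaces, and of positive semidefinite operators $E_\alpha^a$ and $F_\beta^b$ on the two factors, with $\sum_aE_\alpha^a$ and $\sum_bF_\beta^b$ equal to the identity. It wins with probability
$$\sum_{\alpha,\beta}\mu(\alpha,\beta)\sum_{(a,b)\in\Wcal_{\alpha\beta}}\langle\psi,(E_\alpha^a\otimes F_\beta^b)\psi\rangle.$$
We use the following result of Ji, Natarajan, Vidick, Wright and Yuen.

\begin{theorem}[\cite{MIP}, Sec.~12]
\label{th:MIP}
There is an algorithm that converts a Turing machine into a game with the following property. If the machine halts on the empty input, some strategy whose operators are projections wins with probability one. Otherwise, every strategy wins with probability at most $1/2$.
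\end{theorem}

Let $G$ be layered or decomposable, with detached arrows $1\to2$ and $3\to4$. Let $C$ be the set of ancestors in $G$ of these four nodes, other than the four themselves. Put $B=C\cup\{1,3\}$ and $B'=C\cup\{2,4\}$.

\begin{lemma}
\label{le:sep}
For $i\in B\cup B'$, the set $\{i\}\cup\pa(i)$ does not meet both $\{1,2\}$ and $\{3,4\}$.
\end{lemma}

\Proof If $G$ is decomposable, the set is a clique. If $G$ is layered, it lies in $\{2\}\cup\pa(2)$ or in $\{4\}\cup\pa(4)$. In both cases the claim follows because the two arrows are detached. \EndProof

Given a game, we add four visible nodes to $G$. The prescribed sources are $X_1=(\alpha,\xi)$ and $X_2=(\beta,\zeta)$. Here $(\alpha,\beta)$ has distribution $\mu$, and $\xi,\zeta\in\{\pm1\}^\Acal$ are independent uniform sign vectors, independent of the questions. The only arrows from visible to auxiliary nodes are $X_1\to Z_2$ and $X_2\to Z_4$. The other two visible nodes are reconstructions:
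\begin{enumerate}
\item $Y\in\{\pm1\}$ has parents $Z_B$;
\item $Y'=(Y'_{\alpha\beta})_{\alpha,\beta}$ has parents $Z_{B'}$. Each block $Y'_{\alpha\beta}$ is a real vector indexed by $\Wcal_{\alpha\beta}$, of Euclidean norm at most $200$, whose coordinates are multiples of $1/(200|\Acal|)$.
\end{enumerate}
Write $\|\cdot\|_2$ for Euclidean and Hilbert space norms. With $(\alpha,\beta)$ the actual questions, define
\be
\label{eq:pay}
\hat Y=\sum_{(a,b)\in\Wcal_{\alpha\beta}}\xi_a\zeta_b\,Y'_{\alpha\beta}(a,b),\qquad g_0=2Y\hat Y-\|Y'_{\alpha\beta}\|_2^2.
\ee
The {\em payoff} $g$ is defined like $g_0$, but with $\hat Y$ clipped to $[-200^3,200^3]$. Thus $|g|\le\Gamma$, where $\Gamma=2\cdot200^3+200^2$ does not depend on the game. The products $\xi_a\zeta_b$ are orthonormal. So, whenever the signs are independent of $(\alpha,\beta,Y')$, we have $\E\hat Y^2\le200^2$, and hence
\be
\label{eq:clip}
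|\E g-\E g_0|\le2\,\E\hat Y^2/200^3\le0.01.
\ee
Finally, write $\iota=I(X_1,X_2;Z_B)+I(X_1,X_2;Z_{B'})$.

\subsection{Payoff: Upper Bound}

\begin{lemma}
\label{le:sound}
If every strategy wins with probability at most $1/2$, then every admissible distribution satisfies $\E g\le0.51+8\Gamma\sqrt\iota$.
\end{lemma}

\Proof The expected payoff is linear in the conditional distribution of each reconstruction, so we may take both to be deterministic. Sum out the auxiliary nodes outside $B\cup B'$. By Lemma \ref{le:sep}, each remaining auxiliary factor involves only $(z_1,z_2,z_C,x_1)$ or only $(z_3,z_4,z_C,x_2)$. Hence
\be
\label{eq:prod}
P(z_1,...,z_4|z_C,x_1,x_2)=q(z_1,z_2|z_C,x_1)\,q(z_3,z_4|z_C,x_2).
\ee

We first make the marginals exactly independent of the sources. Let $\nu_i(\cdot|z_C)$ be the distribution of $Z_i$ given $Z_C=z_C$, for $1\le i\le4$. For each $(z_C,x_1)$, replace $Z_1$ and $Z_2$ by variables with distributions $\nu_1(\cdot|z_C)$ and $\nu_2(\cdot|z_C)$, using maximal couplings. Treat $Z_3$ and $Z_4$ likewise for each $(z_C,x_2)$. Where a factor of (\ref{eq:prod}) is undefined, use the product of the two $\nu_i$. Then replace $P(z_C,x_1,x_2)$ by $P(z_C)P(x_1,x_2)$. The form (\ref{eq:prod}) is kept. By Pinsker's inequality, each of the five changes moves the joint distribution by at most $\sqrt{2\iota}$ in $\ell_1$. So $\E g$ changes by at most $8\Gamma\sqrt\iota$. By (\ref{eq:clip}), it now suffices to prove $\E g_0\le1/2$ for the new distribution, given any $z_C$. Fix $z_C$ and drop it from the notation.

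Define $P_{\alpha,\xi}:L^2(\nu_1)\to L^2(\nu_2)$ by
$$(P_{\alpha,\xi}f)(z_2)=\E[f(Z_1)\,|\,Z_2=z_2,X_1=(\alpha,\xi)].$$
This is a contraction, since $Z_1$ and $Z_2$ have distributions $\nu_1$ and $\nu_2$ given $X_1$. Put $U_\alpha^a=\E_\xi[\xi_aP_{\alpha,\xi}]$. Bessel's inequality gives
\be
\label{eq:bessel}
\sum_a\|U_\alpha^af\|_2^2\le\E_\xi\|P_{\alpha,\xi}f\|_2^2\le\|f\|_2^2.
\ee
Define $\tilde U_\beta^b:L^2(\nu_3)\to L^2(\nu_4)$ from $(Z_3,Z_4,X_2)$ in the same way.

As a function of $(z_1,z_3)$, the sign $Y$ is a unit vector $\psi\in L^2(\nu_1)\otimes L^2(\nu_3)$. Each coordinate $Y'_{\alpha\beta}(a,b)$ is a vector $\phi_{\alpha\beta}^{ab}\in L^2(\nu_2)\otimes L^2(\nu_4)$. By (\ref{eq:pay}) and (\ref{eq:prod}),
\begin{align}
\E g_0&=\sum_{\alpha,\beta}\mu(\alpha,\beta)\sum_{(a,b)\in\Wcal_{\alpha\beta}}\Big(2\big\langle\phi_{\alpha\beta}^{ab},(U_\alpha^a\otimes\tilde U_\beta^b)\psi\big\rangle-\|\phi_{\alpha\beta}^{ab}\|_2^2\Big)\nonumber\\
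&\le\sum_{\alpha,\beta}\mu(\alpha,\beta)\sum_{(a,b)\in\Wcal_{\alpha\beta}}\big\|(U_\alpha^a\otimes\tilde U_\beta^b)\psi\big\|_2^2.\label{eq:win}
\end{align}
By (\ref{eq:bessel}), the positive operators $E_\alpha^a=(U_\alpha^a)^*U_\alpha^a$ sum over $a$ to at most the identity. The same holds for $F_\beta^b=(\tilde U_\beta^b)^*\tilde U_\beta^b$. Adding each remainder to one outcome gives a strategy whose winning probability is at least (\ref{eq:win}). Hence $\E g_0\le1/2$. \EndProof

\subsection{Payoff: Lower Bound}

\begin{lemma}
\label{le:complete}
If a strategy whose operators are projections wins with probability one, then some admissible distribution has $\iota=0$ and $\E g\ge0.6$.
\end{lemma}

\Proof Make all auxiliary variables other than $Z_1,...,Z_4$ constant. We first allow continuous alphabets. The operators
$$u=\sum_a\xi_aE_\alpha^a,\qquad v=\sum_b\zeta_bF_\beta^b$$
are unitary, and are functions of $X_1$ and $X_2$, respectively. Let $Z_1$ and $Z_3$ be standard complex Gaussian vectors in the two Hilbert spaces, independent of each other and of the sources. Put $Z_2=uZ_1$ and $Z_4=vZ_3$. By unitary invariance, $(Z_2,Z_4)$ is also independent of the sources.

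For a vector $\phi$ in the tensor product, let $\ell_\phi(z,z')=\sqrt2\,\mathrm{Re}\langle z\otimes z',\phi\rangle$. At independent standard Gaussian arguments, its second moment is $\|\phi\|_2^2$. Put $\psi_{\alpha\beta}^{ab}=(E_\alpha^a\otimes F_\beta^b)\psi$. When $\mu(\alpha,\beta)>0$, these vectors vanish for losing answers, and their squared norms sum to one. Therefore
\be
\label{eq:gauss}
\ell_\psi(Z_1,Z_3)=\ell_{(u\otimes v)\psi}(Z_2,Z_4)=\sum_{(a,b)\in\Wcal_{\alpha\beta}}\xi_a\zeta_b\,\ell_{\psi_{\alpha\beta}^{ab}}(Z_2,Z_4).
\ee

Given $Z_3$, the left side is a centered Gaussian variable. Its conditional variance has mean one and variance $\sum_j\lambda_j^2$, where $\lambda_j$ are the squared Schmidt coefficients of $\psi$. This sum can be made arbitrarily small by tensoring $\psi$ with a maximally entangled vector on which the strategy acts trivially. Since $\sqrt{2/\pi}>0.797$, we may assume $\E|\ell_\psi(Z_1,Z_3)|>0.797$. Take
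$$Y=\mathrm{sign}\,\ell_\psi(Z_1,Z_3),\qquad Y'_{\alpha\beta}(a,b)=0.8\,\ell_{\psi_{\alpha\beta}^{ab}}(Z_2,Z_4).$$
By (\ref{eq:gauss}), $\E g_0>1.6\times0.797-0.64>0.635$.

Next, project each block of $Y'$ onto the ball of radius $200$, and round its coordinates toward zero to the permitted grid. Neither step increases the norm, and each moves the block by at most $1/200$ in expected Euclidean distance. By orthonormality of the $\xi_a\zeta_b$, each step lowers $\E g_0$ by at most $0.01$. With (\ref{eq:clip}), we obtain $\E g>0.605$.

Finally, quantize each $Z_i$ by a finite partition. For sufficiently fine partitions, the finite-valued variables $Y$ and $Y'$ agree with functions of the quantized pairs outside an event of arbitrarily small probability. Quantization preserves the form (\ref{eq:prod}), and the independence of each of $(Z_1,Z_3)$ and $(Z_2,Z_4)$ from the sources. The resulting distribution is therefore admissible, and has $\iota=0$ and $\E g\ge0.6$. \EndProof

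\noindent{\bf {\em Proof of Theorem \ref{th:main}(b)}:} Put $\lambda=1/(400\Gamma^2)$, $\epsilon_0=\lambda/100$, and $d=\lambda(\Gamma-g)\in[0,1]$. Apply the construction to the game of Theorem \ref{th:MIP}. If the machine halts, Lemma \ref{le:complete} gives $\inf\Phi\le\lambda(\Gamma-0.6)$. Otherwise, Lemma \ref{le:sound} gives
$$\Phi\ge\lambda(\Gamma-0.51)+\iota-8\lambda\Gamma\sqrt\iota\ge\lambda(\Gamma-0.51)-16\lambda^2\Gamma^2=\lambda(\Gamma-0.55).$$
So an estimate of $\inf\Phi$ to within $\epsilon_0$ would decide whether the machine halts.

The values of $\Phi$ at profiles within $\epsilon$ differ by at most $5\epsilon$. If $N(n,\epsilon_0/10)$ were computable, restricting the alphabets to this size would raise the infimum by at most $\epsilon_0/2$. A grid search would then provide the estimate just ruled out. \EndProof

\section{The Wagner-Anantharam Outer Bound}
\label{sec:WA}

We return to the source coding setting of \cite{Jana}. Write $Y=(X_1,...,X_M,S,V)$ for the encoder observations, the decoder side information and the target. Let $\hat V$ be the tuple of reconstructions, and let the distortion measures $d_l(Y,\hat V)$ take values in $[0,1]$. The outer bound of \cite{WA} uses two kinds of objects.
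\begin{enumerate}
\item A variable $\Theta$, jointly distributed with $Y$, such that $X_1,...,X_M$ are independent given $(\Theta,S)$.
\item A collection $\gamma=(T,W,Z_1,...,Z_M,\hat V)$, whose distribution given $(Y,\Theta)$ has the form
\be
\label{eq:WAform}
q(t)\,q(w|t)\Big(\prod_{i=1}^Mq_i(z_i|x_i,w,t)\Big)q(\hat v|z_{[M]},s,t).
\ee
\end{enumerate}
Let $\Rcal(\Theta,\gamma)$ be the set of rate-distortion vectors with $D_l\ge\E d_l(Y,\hat V)$ for all $l$, and
\be
\label{eq:WA}
\sum_{i\in I}R_i\ge I(\Theta;Z_I|Z_{I^c},S,T)+\sum_{i\in I}I(X_i;Z_i|\Theta,S,W,T)
\ee
for all nonempty $I\subseteq[M]$. The outer bound is $\Rcal=\bigcap_\Theta\bigcup_\gamma\Rcal(\Theta,\gamma)$. Denote by $\Rcal_{N_1,N_2}$ the same expression when $\Theta$ has at most $N_1$ letters, and each of $T,W,Z_i$ has at most $N_2$. Write ${\bf 1}$ for the all-ones vector.

\begin{corollary}
\label{cor:WA}
From rational $\epsilon>0$ and the source and reconstruction alphabets, one can compute $N_1$ and $N_2$ such that
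\be
\label{eq:incl}
\Rcal_{N_1,N_2}+\epsilon{\bf 1}\subseteq\Rcal,\qquad\Rcal+\epsilon{\bf 1}\subseteq\Rcal_{N_1,N_2}.
\ee
For rational source probabilities and distortion measures, there is an algorithm that, given $\epsilon$ and a rational vector ${\bf r}$, distinguishes the case ${\bf r}\in\Rcal$ from the case ${\bf r}+\epsilon{\bf 1}\notin\Rcal$.
\end{corollary}

\Proof We first bound $\Theta$. Partition the simplex of distributions on $\Ycal$ into finitely many pieces of diameter at most $\eta$, and let $\pi_\Theta$ be the posterior of $Y$ given $\Theta$. Within each piece, use Carath\'eodory's theorem to replace the conditional distribution of $\pi_\Theta$ by one with the same mean, supported on at most $|\Ycal|$ of the original points. The overall mean is still $P_Y$, so this defines a variable $\Theta'$ with a computably bounded number of letters. Every posterior of $\Theta'$ is a posterior of $\Theta$, so the required conditional independence persists.

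The first term on the right of (\ref{eq:WA}) equals
$$I(Y;Z_I|Z_{I^c},S,T)-I(Y;Z_I|\Theta,Z_{I^c},S,T).$$
Thus $\Theta$ enters (\ref{eq:WA}) only through entropies $H(Y_0|\Theta,S,\gamma_0)$, where $Y_0$ is part of $Y$ and $\gamma_0$ is part of $\gamma$. Such an entropy equals $\E f(\pi_\Theta)$, where $f(\pi)$ is $H(Y_0|S,\gamma_0)$ computed with source distribution $\pi$ and channel (\ref{eq:WAform}). By Lemma \ref{le:basic}(i), $f$ varies by $O(|\Ycal|\sqrt\eta)$ on each piece, uniformly in $\gamma$. For small enough $\eta$, this gives $N_1$ and the first inclusion, whatever $N_2$ may be.

For $\Theta$ with at most $N_1$ letters, (\ref{eq:WAform}) defines a description with visible variables $(Y,\Theta,\hat V)$. Its auxiliary graph has the arrows $T\to W$, $T\to Z_i$ and $W\to Z_i$. It is layered and has no detached arrows. The distortions and the right sides of (\ref{eq:WA}) are linear in the profile. So Theorem \ref{th:main}(a) gives $N_2$ and the second inclusion.

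By (\ref{eq:incl}), it remains to approximate the least $t$ with ${\bf r}+t{\bf 1}\in\Rcal_{N_1,N_2}$. This is a maximum over $\Theta$ of a minimum over $\gamma$ of a computable function with a known modulus of continuity. The minimum is over a product of simplices. The maximum is over a compact set defined by rational polynomial conditions, so Tarski's decision procedure identifies the cells of a grid that meet it. A grid search therefore suffices. \EndProof

\appendix

\section{Proof of Lemma \ref{le:hide}}
\label{sec:ProofHide}

We use the notation of Sec.~\ref{sec:layered}. The pair $(R,Z')$ is produced from $Z$ by fresh randomness, so (C2) holds for $B=[k]$. Otherwise, let $t+1$ be the first node outside $B$, and put
$$\Lambda=\{i\notin B:d_i\le t\}\subseteq\{t+1,...,k\}.$$
Call a cell $(D,(j_l)_{l\in D^+})$ {\em open} if $D^-\subseteq B$, and each $l\in D^+$ either has $d_l\le t$, or lies in $B$ and has $j_l=J_l$. Which cells are open is determined by $J_B$. Let $\Ccal_i$ be the vector, indexed by all cells of depth at least $i$, that holds the label at each open cell and zero at the others.

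\begin{lemma}
\label{le:open}
$I(X;Z'_B,R)\le I(X;J_B,\Ccal_0)$.
\end{lemma}

\Proof Each seed after $\rho_t$ has a share at node $t+1$, so its shares in $Z'_B$ are independent uniform noise. The seeds $\rho_0,...,\rho_t$ and their shares are produced from $(\Sigma_t,V_{[t]})$ by fresh randomness. Hence
$$I(X;Z'_B,R)\le I\big(X;V_B,\Sigma_t,(\tau(l,J_l))_{l\in B}\big).$$
The tuple on the right consists of $J_B$ and shares of labels. It contains all shares of a cell exactly when the cell is open. Its conditional distribution given $X$, the lists and the positions thus depends only on $(J_B,\Ccal_0)$. \EndProof

For $t+1\le i\le k+1$, define
\begin{align*}
O_i&=\big(J_B,\ (K_l)_{l\in B,\,d_l\le t},\ (Z_l)_{l\in B,\,d_l<i}\big),\\
\Omega_i&=\big(O_i,\ (K_l)_{l\in\Lambda,\,l\ge i},\ \Ccal_i\big),\\
\Omega_i^-&=\big(O_i,\ (K_l)_{l\in\Lambda,\,l>i},\ \Ccal_i\big).
\end{align*}

\begin{lemma}
\label{le:det}
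The pair $(J_B,\Ccal_0)$ is a function of $\Omega_{t+1}$. For $t+1\le i\le k$, $\Omega_i^-$ is a function of $\Omega_{i+1}$.
\end{lemma}

\Proof Consider an open cell of depth $d$, and one of its nodes $l$, so that $d_l\le d$. If $l\in B$, the cell uses either $Z_l$, or an entry of $K_l$ with $d_l\le t$. If $l\notin B$, then $l\in D^+$ and $d_l\le t$, which means that $l\in\Lambda$ and $l>d$. So the label is a function of
$$O_{\max\{d,t\}+1}\quad\mbox{and}\quad(K_l)_{l\in\Lambda,\,l>d}.$$
For $d\le t$, this gives the first claim. For $d=i$ it gives the second, since $O_i$ is part of $O_{i+1}$. \EndProof

\begin{lemma}
\label{le:step}
For $t+1\le i\le k$, we have $I(X;\Omega_i)\le I(X;\Omega_i^-)+\delta/k$.
\end{lemma}

\Proof If $i\notin\Lambda$, then $\Omega_i=\Omega_i^-$. Suppose $i\in\Lambda$. We check the hypotheses of Lemma \ref{le:plant} with
$$O=\big(O_i,(K_l)_{l\in\Lambda,\,l>i}\big),\qquad Y=(X,\Ccal_i).$$
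The variable $O$ contains $Z_{[t]}$, and hence $Z_{\pa(i)}$. Every node $l$ whose value or list occurs in $O$ has $l\ne i$ and $d_l<i$. As $G$ is layered, neither such a node nor any of its parents is $i$ or a descendant of $i$. So $O$ is produced by fresh randomness from nondescendants of $i$. Since $Z$ is $G$-Markov, the distribution of $Z_i$ given $O$ is $Q(\cdot|Z_{\pa(i)})$.

An open cell of depth at least $i$ cannot contain node $i$, since we would then have $i\in D^-\subseteq B$. So $(Y,O,Z_i)$ is a function of $(X,Z)$ and of the lists and positions of other nodes. It is therefore independent of the fresh randomness of $K_i$.

A cell of depth at least $i$ has $D^+\subseteq\{i+1,...,k\}$, so there are at most $2^k\prod_{l>i}L_l$ such cells. Lemma \ref{le:plant} and (\ref{eq:Li}) now give
$$I(X;K_i|\Omega_i^-)\le I(X,\Ccal_i;K_i|O)\le\frac{n\,c^{\,2^k\prod_{l>i}L_l}}{L_i}\le\frac\delta k,$$
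and the chain rule completes the proof. \EndProof

\noindent{\bf {\em Proof of Lemma \ref{le:hide}}:} Lemmas \ref{le:open}--\ref{le:step} yield
$$I(X;Z'_B,R)\le I(X;\Omega_{t+1})\le I(X;\Omega_{k+1})+\delta.$$
Now $\Omega_{k+1}=O_{k+1}$ consists of $Z_B$, $J_B$, and lists of nodes of $B$ whose parents lie in $[t]\subseteq B$. It is produced from $Z_B$ by fresh randomness. Hence $I(X;\Omega_{k+1})=I(X;Z_B)$, and (C2) follows. \EndProof

\end{document}
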